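# Generic Projections of Simple Polytopes: Recognising the three-dimensional ones is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Equality Set Projection algorithm is at its most efficient when the input polytope is simple and every facet of the projection has a preimage of its own dimension. Almost all inputs are of this kind. In this paper we ask which polytopes can then appear as the output. We show that deciding whether a graph belongs to such a three-dimensional projection is complete for the existential theory of the reals. Further, every finite simplicial complex is a homotopy retract of the space of such projections with a suitable graph, and some graphs force doubly exponential integer coordinates. These results hold when the dimension of the input polytope is unrestricted, and when it is any fixed number from six upwards. For arbitrary 3-polytopes, recognition is polynomial, realisation spaces are contractible and singly exponential coordinates suffice.

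## 1 Introduction

Eliminating variables from a system of linear inequalities is a basic step in control and optimisation. Geometrically, it projects a polytope $P\subset\mathbb R^d\times\mathbb R^k$ to $\mathbb R^d$. The Equality Set Projection (ESP) algorithm of Jones, Kerrigan and Maciejowski [9] walks from facet to facet of the projection, recording each facet by the set of constraints that are tight above it. Its best complexity bound, like the earlier method of Amenta and Ziegler [2], requires that $P$ is in general position and that the preimage of each facet has dimension $d-1$. We call the projection a *generic shadow* in this case.

These assumptions say little about the input, since a random perturbation enforces them. It is natural to ask how much they say about the output. Every polygon is a generic shadow. So are all simple polytopes (take $k=0$), all simplicial polytopes (project a simplex) and all zonotopes with generators in general position (project a cube). However, we will see that a square pyramid is not a generic shadow of any polytope.

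The first non-trivial case is therefore $d=3$. By Steinitz's theorem, the graphs of 3-polytopes are exactly the 3-connected planar graphs, and one might hope that an additional combinatorial condition singles out the generic shadows. We show that no such condition can be checked in NP unless $\mathrm{NP}=\exists\mathbb R$. Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals [16]. More precisely, if $k$ is unrestricted or is a fixed integer $k\ge3$, then recognising the graphs of three-dimensional generic shadows is $\exists\mathbb R$-complete. The topological and arithmetic consequences of Steinitz's theorem fail as well (Theorem 9).

The main difficulty is that the graph comes without equality sets. A lift may have any dimension and any number of facets, and it satisfies no incidences that could be used to encode equations. We construct graphs that nevertheless determine the equality sets of all their generic lifts, up to inessential changes. A matrix of rank at most three with prescribed signs can then be read off from the coordinates of the shadow alone.

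### 1.1 Related Work

The relevant literature falls into three groups: the computation of projections, the structure of lifts and sections, and universality theorems.

Tiwary [18] showed that projection in halfspace form is NP-hard in the output-sensitive sense, and polynomial for non-degenerate directions. There, as in [2, 9], the polytope $P$ is given. The criterion for a face to survive a projection (Lemma 2) is a form of the projection lemma used by Sanyal and Ziegler [15], who also deform inequalities in order to choose the surviving faces.

The closest structural work is that of Kaibel and Walter [10]. They allow arbitrary projections of simple polytopes, so that a lift always exists, and bound its size by showing that its facets induce vertex sets with a closure property. Our walls (Section 2.2) are in the same spirit. The rule defining them is the usual connection on the graph of a simple polytope [8]. McDaniel [11] uses this connection to characterise projected skeleta when the entire skeleton is given, whereas we see only the boundary of the shadow. Birkemeyer et al. [5] study which parts of a face lattice can be selected by a hyperplane section, and ask for a characterisation.

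Mnëv's universality theorem [12, 17] has been transferred to 4-polytopes by Richter-Gebert and Ziegler [14], using polytopes far from general position. It has been transferred to simplicial polytopes of unbounded dimension in [1, 12]. Those results prescribe the whole face lattice of the polytope to be realised. Here the data are in general position, dimension six suffices, and only the graph of a 3-polytope is prescribed. We take from Basri et al. [3] and Bhangale and Kopparty [4] the encoding of a pseudoline arrangement by a sign matrix. To our knowledge, the recognition of generic shadows has not been studied before.

Section 2 develops the properties of equality sets that we need. Section 3 states the main theorem and outlines three constructions, which are carried out in Sections 4 to 6. The theorem is proved in Section 7, and Section 8 concludes. Two routine normalisations are deferred to Appendices A and B.

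### Notation

Row $t$ of a matrix $D$ is written $D_t$. The unit vectors are $e_t$, and $\mathbf 1_{\mathsf E}$ is the indicator vector of a set $\mathsf E$. A *positive circuit* in a $k$-dimensional space is a spanning family of $k+1$ vectors that has a linear dependence with all coefficients positive. Any $k$ of these vectors are independent, and the origin is interior to their convex hull. Standard facts about polytopes can be found in [19].

## 2 Generic Projections

### 2.1 Equality Sets

Throughout,
$$P\triangleq\{(x,y)\in\mathbb R^3\times\mathbb R^k\mid Cx+Dy\le b\}$$
is bounded, and some point satisfies all of its constraints strictly. The *slack* of constraint $t$ is $s_t\triangleq b_t-C_tx-D_ty$, and $t$ is *tight* where $s_t=0$. The face on which all constraints in $\mathsf E$ are tight is denoted $P_{\mathsf E}$. As in [9], the *equality set* of a face consists of all constraints that are tight throughout it.

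Let $\pi(x,y)=x$ and $Q=\pi(P)$. The *shadow boundary* is $\Gamma\triangleq P\cap\pi^{-1}(\partial Q)$. For a non-empty proper face $F$ of $Q$, we write $\mathsf E(F)$ for the equality set of its preimage.

**Definition 1.** *(Generic shadow)* $P$ is *simple along* a subset if, at each point of that subset, the tight rows of $[C\;D]$ are linearly independent. If $P$ is simple along $\Gamma$ and every facet of $Q$ has a two-dimensional preimage, then $Q$ is a *generic shadow* and $P$ is a *generic lift* of $Q$.

Requiring $P$ to be simple everywhere gives the same shadows for each $k$, and a generic lift can always be replaced by one with larger $k$ (Appendix A).

Define
$$\mathcal E(P)\triangleq\{\mathsf E\mid P_{\mathsf E}\ne\emptyset,\ 0\in\operatorname{conv}\{D_t\mid t\in\mathsf E\}\}.$$

**Lemma 2.** *A point of $P$ lies in $\Gamma$ if and only if its set of tight constraints belongs to $\mathcal E(P)$. If $P$ is simple along $\Gamma$, then it is a generic lift if and only if every member of $\mathcal E(P)$ has at least $k+1$ elements. In that case:*

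1. *$\pi$ maps $\Gamma$ bijectively onto $\partial Q$, and $F\mapsto\mathsf E(F)$ is an inclusion-reversing bijection from the non-empty proper faces of $Q$ to $\mathcal E(P)$.*
2. *If the affine inequality $\ell_F(x)\ge0$ defines a facet $F$, then*
$$\ell_F=\sum_{t\in\mathsf E(F)}u_t(F)\,s_t\qquad\text{with all }u_t(F)>0,\tag{1}$$
*and the rows $D_t$, $t\in\mathsf E(F)$, form a positive circuit with coefficients $u_t(F)$.*

*Proof.* Suppose that a convex combination of the rows $D_t$ tight at $p$ vanishes. The same combination of slacks depends only on $x$. It is non-negative on $Q$, not identically zero, and zero at $\pi(p)$, so $p\in\Gamma$. Conversely, a point of $\Gamma$ maximises a non-zero linear function of $x$, and the Farkas lemma gives such a combination.

Now let $P$ be simple along $\Gamma$. Each $\mathsf E\in\mathcal E(P)$ is then the equality set of $P_{\mathsf E}$, and $\dim P_{\mathsf E}=k+3-|\mathsf E|$. These faces include the preimages of the facets, and each of them lies in such a preimage. This proves the criterion.

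If the criterion holds, then $\pi$ is an affine bijection from the preimage of each facet onto that facet. This gives statement 1 and shows that the rows $D_t$, $t\in\mathsf E(F)$, span $\mathbb R^k$. The Farkas lemma gives (1) with non-negative coefficients. Their support belongs to $\mathcal E(P)$, so it consists of all $k+1$ elements of $\mathsf E(F)$. □

The next lemma describes small perturbations. It does not assume that $P$ is a generic lift.

**Lemma 3.** *Let $P$ be simple along $\Gamma$. If $(C',D',b')$ is close enough to $(C,D,b)$, then it defines a polytope $P'$ that is simple along its shadow boundary, and*
$$\mathcal E(P')=\{\mathsf E\in\mathcal E(P)\mid 0\in\operatorname{conv}\{D'_t\mid t\in\mathsf E\}\}.$$

*Proof.* Nearby systems are strictly feasible and their solution sets are uniformly bounded. By compactness, a set that belongs to $\mathcal E(P')$ for data arbitrarily close to $(C,D,b)$ belongs to $\mathcal E(P)$. Hence $\mathcal E(P')\subseteq\mathcal E(P)$ for close data. The rows indexed by a member of $\mathcal E(P)$ remain independent, so $P'$ is simple along its shadow boundary.

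Finally, let $\mathsf E\in\mathcal E(P)$ and $p\in P_{\mathsf E}$. The equations tight at $p$ are independent, so their perturbed versions have a solution near $p$. The other constraints remain strict there, and therefore $P'_{\mathsf E}\neq\emptyset$. □

**Remark 4.** By Lemmas 2 and 3, the combinatorial type of a generic shadow is unchanged by small perturbations of its lift. Conversely, $P$ is a generic lift whenever no maximal minor of $D$ or of $[C\;D\;b]$ vanishes. The types of generic shadows are thus exactly those that occur with positive probability for Gaussian data of some size.

### 2.2 Walls

Let $K$ be a union of faces of $P$ that is homeomorphic to a 2-sphere, and let $P$ be simple along $K$. The shadow boundary of a generic lift is an example. We call the two-dimensional faces in $K$ its facets, and write $\mathsf E(\cdot)$ for equality sets.

An *arc* is an ordered pair $(v,w)$ of adjacent vertices of $K$. Exactly one constraint $\delta(v,w)$ is tight at $v$ but not at $w$, and we say that the arc *drops* it. Different arcs leaving $v$ drop different constraints. If $w$ and $w'$ are the neighbours of $v$ in a facet $F$, then
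$$\mathsf E(vw)=\mathsf E(v)\setminus\{\delta(v,w)\},\qquad \mathsf E(F)=\mathsf E(v)\setminus\{\delta(v,w),\delta(v,w')\}.\tag{2}$$

**Definition 5.** *(Wall)* The arcs $(v,w)$ and $(v',w')$ are *parallel* if $w,v,v',w'$ are consecutive vertices of a facet, where $w=w'$ in a triangle. A *wall* is a class of the equivalence relation generated by parallelism.

Walls depend only on the combinatorial type of $K$.

**Lemma 6.** *All arcs of a wall drop the same constraint. If $K\cap\{s_t=0\}$ and $K\cap\{s_t>0\}$ are non-empty and connected, then the arcs that drop $t$ form exactly one wall.*

*Proof.* By (2), parallel arcs $(v,w)$ and $(v',w')$ on a facet $F$ both drop the unique element of $\mathsf E(vv')\setminus\mathsf E(F)$.

The set $K\cap\{s_t=0\}$ is a connected subcomplex, so its vertices induce a connected graph. So do the remaining vertices: this is true within each facet, and two facets that share a point with $s_t>0$ share a vertex with $s_t>0$. The edges between the two vertex sets therefore form a minimal cut, and hence a cycle in the planar dual graph.

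Consecutive edges of this cycle lie on a facet on which $s_t$ vanishes somewhere but not everywhere. By (2), it vanishes on exactly one edge of that facet. The two arcs that drop $t$ are therefore parallel. □

**Remark 7.** No facet $F$ of a generic shadow has exactly one vertex of degree greater than three. To see this, label each edge $e$ of $F$ by the element of $\mathsf E(e)\setminus\mathsf E(F_e)$, where $F_e$ is the other facet containing $e$. By (2), consecutive edges have equal labels exactly when their common vertex has degree three, and a cyclic sequence cannot change exactly once. This excludes the square pyramid.

### 2.3 Oriented Matroids

We use the terminology of [6]. A uniform oriented matroid $\mathcal M$ of rank three on $m\ge3$ elements is the combinatorial type of a simple arrangement of $m$ oriented pseudolines. It has $m(m-1)+2$ *topes*, which are the sign vectors of its regions on the sphere, and it is determined by them.

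A *realisation* is a $3\times m$ matrix $B$ such that the sign vectors of $\lambda^TB$, $\lambda\in\mathbb R^3$, are the covectors of $\mathcal M$. The realisation space $\mathcal R(\mathcal M)$ consists of the realisations whose first three columns form the identity matrix.

**Theorem 8.** *For uniform oriented matroids of rank three:*

1. *[12, 17] Realisability is $\exists\mathbb R$-complete.*
2. *[12], [6, §8.6] Every finite simplicial complex is homotopy equivalent to some $\mathcal R(\mathcal M)$.*
3. *[7] There are a constant $c>0$ and, for arbitrarily large $m$, sets of $m$ points in general position in the plane such that every integer configuration with the same order type has a coordinate of absolute value at least $2^{2^{cm}}$.*

## 3 Reduction Outline

For a 3-connected planar graph $G$, consider the 3-polytopes with graph $G$ and labelled vertices, modulo affine transformations. Steinitz showed that this space is contractible (see [14]). If $G$ has $N$ vertices, then it has an integer realisation with $\mathcal O(N)$ bits per coordinate [13]. Let $\mathcal S(G)$ be the subspace formed by the generic shadows.

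**Theorem 9.** *Let the number $k$ of eliminated variables be either unrestricted or a fixed integer $k\ge3$.*

1. *It is $\exists\mathbb R$-complete to decide whether a 3-connected planar graph is the graph of a generic shadow.*
2. *For every finite simplicial complex $W$ there are a graph $G$ and continuous maps $W\to\mathcal S(G)\to W$ whose composition is homotopic to the identity.*
3. *There is a constant $c'>0$ such that, for arbitrarily large $N$, some graph on $N$ vertices belongs to a generic shadow with integer vertices, but every such shadow has a coordinate with at least $2^{c'N^{1/4}}$ bits.*

**Corollary 10.** *For $k$ as in Theorem 9, it is $\exists\mathbb R$-complete to decide whether a graph belongs to a section of a simplicial $(k+3)$-polytope by a three-dimensional affine subspace that meets its interior and misses all faces of dimension less than $k$.*

*Proof.* Put the origin at an interior point lying in the subspace and take polars. The section becomes a projection of a simple polytope $P$, and its graph is replaced by the planar dual. The proper faces that meet the subspace correspond to the members of $\mathcal E(P)$. Now apply Lemma 2 and Appendix A. □

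The proof of Theorem 9 starts from a sign matrix $\sigma\in\{+,-\}^{n\times m}$, with $n\geq1$ and $m\ge3$, and uses three constructions.

**From signs to a sphere** (Section 4). We build a 6-polytope $P^0$ with a degenerate projection. Its shadow boundary contains a three-dimensional face for each pair $(i,j)$. Keeping the floor or the ceiling of this face, according to $\sigma_{ij}$, gives a 2-sphere with graph $G(\sigma)$.

**From a matrix to a shadow** (Section 5). A suitable matrix of rank at most three with signs $\sigma$ gives a perturbation of $P^0$ that makes exactly these choices.

**From a shadow to a matrix** (Section 6). Every generic shadow with graph $G(\sigma)$, whatever its lift, determines a matrix of rank at most three with signs $\sigma$.

## 4 From Signs to a Sphere

### 4.1 Four Subdivisions

Write $x=(\xi,\eta,z)$. We identify rays with points of the unit sphere $\mathbb S$, and the ray through $(\xi,\eta,1)$ with the point $(\xi,\eta)$ of the plane. Each of the *classes* $c=0,1,2,3$ has two linear forms and a set of thresholds.

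| $c$ | $L_c$ | $L'_c$ | $\Theta_c$ |
|---|---|---|---|
| 0 | $\eta$ | $\xi$ | $1/m,\ 2/m,\ \dots,\ (m-1)/m$ |
| 1 | $\xi+\eta$ | $\eta$ | $0,\ 10,\ \dots,\ 10n$ |
| 2 | $\xi-\eta$ | $\eta$ | $0,\ 10,\ \dots,\ 10n$ |
| 3 | $\xi$ | $\eta$ | $3,\ 13,\ \dots,\ 10n+3$ |

For integers $R_c>m(10n+10)$, define
$$\psi_c\triangleq\sum_{\tau\in\Theta_c}|L_c-\tau z|,\qquad f_c\triangleq\max\{\psi_c,\ |L'_c|/R_c\}.$$
Each $f_c$ is a norm whose unit ball is a prism over a polygon. Its linear pieces divide $\mathbb S$ into convex *cells*, three of which meet at each vertex. An edge of this subdivision either lies in a *lateral plane* $L_c=\tau z$, or belongs to the *rim* $\psi_c=|L_c'|/R_c$.

In the *window* $|\xi|,|\eta|\le10n+10$ of the plane we have $\psi_c\ge1/m>|L'_c|/R_c$. The subdivision of class $c$ is therefore given there by the parallel lines $L_c=\tau$.

**Lemma 11.** *The integers $R_c$ can be chosen in polynomial time so that edges of different classes span different planes, no point lies on edges of three classes, and no vertex of one class lies on an edge of another.*

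*Proof.* Two lateral planes of different classes share no ray with $z=0$. In the plane, lines from two of the classes 1, 2 and 3 meet at an integer value of $\eta$, and lines of classes 1 and 2 meet where $\xi$ is a multiple of five. Hence no ray lies on lateral planes of three classes.

Choose $R_0,\dots,R_3$ in turn. At step $c$, let $\mathcal H$ consist of the lateral planes of all four classes and the planes of the rim edges already chosen. Choose $R_c$ so that the new rim contains no ray lying on two planes of $\mathcal H$. There are polynomially many such rays, and each excludes at most one value of $R_c$.

The ends of a new rim edge lie on two different lateral planes, so its own plane is not in $\mathcal H$. This proves the first claim. A point violating one of the other claims would lie on a rim. At the last step at which it was placed on a rim, it would already lie on two planes of $\mathcal H$, which was excluded. □

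### 4.2 A Degenerate Projection

For $i=1,\dots,n$, let $S_i$ be the square $|\xi-10i|\le1$, $|\eta|\le1$. It is met only by the lines of class 0 and by its two diagonals, which have classes 1 and 2. Near $S_i$,
$$f_1+f_2=\gamma_i^0+2\max\{|\xi-10iz|,|\eta|\}$$
for a linear form $\gamma_i^0$. Put $\gamma_i\triangleq\gamma_i^0+2z$. The convex cone $\{\gamma_i\ge f_1+f_2\}$ agrees near $S_i$ with the cone over $S_i$, and so equals it. The inequality is strict exactly over the interior of $S_i$.

Let $P^0\subset\mathbb R^3\times\mathbb R^3$ be defined by the following constraints:
$$\begin{aligned}
h(x)+y_1+y_2+y_3&\le1 &&\text{for each linear piece $h$ of $f_0$ (class 0)},\\
h(x)-y_c&\le0 &&\text{for each linear piece $h$ of $f_c$ (class $c=1,2,3$)},\\
\gamma_i(x)-y_1-y_2&\le0 &&\text{for $i=1,\dots,n$ (the constraint $g_i$)}.
\end{aligned}$$
It is bounded, and it is strictly feasible at $x=0$, $y=(\frac14,\frac14,\frac14)$.

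The lines of class 0 cut the window into $m$ horizontal *bands*. Let $r_j$ be the constraint of class 0 whose cell contains the $j$th band from below, and let $a_i$ be the constraint of class 3 whose cell contains $S_i$. These constraints are all distinct.

Inspection of the coefficients of $y$ gives the following description.

> A set $\mathsf E$ with $P^0_{\mathsf E}\neq\emptyset$ belongs to $\mathcal E(P^0)$ exactly when it meets classes 0 and 3, and either contains some $g_i$ or meets both classes 1 and 2. (3)

The shadow boundary $\Gamma^0$ therefore consists of the points of $P^0$ with
$$y_3=f_3,\qquad y_1+y_2=\max\{f_1+f_2,\gamma_1,\dots,\gamma_n\},\qquad y_1+y_2+y_3=1-f_0.$$
Define $\rho:\Gamma^0\to\mathbb S$ by $\rho(x,y)=x/\|x\|$.

- Outside the open squares, each fibre of $\rho$ is a point, and constraints of all four classes are tight there.
- Over an open square, each fibre is a segment. Its *floor* end $y_1=f_1$ is the only point at which class 1 is tight. Its *ceiling* end $y_2=f_2$ is the only point at which class 2 is tight.

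**Lemma 12.** *$P^0$ is simple along $\Gamma^0$.*

*Proof.* Put $y_0=1-y_1-y_2-y_3$, so that every slack is a linear form in $(x,y_0,\dots,y_3)$. It suffices to show that the forms vanishing at $p\in\Gamma^0$ are independent.

Select one tight constraint from each class that has one. If some $g_i$ is tight, select it as well, unless classes 1 and 2 are both represented. The selected forms have independent $y$-parts. Subtracting them from the other tight forms leaves linear forms in $x$ alone, each of which defines the plane of an edge or of a side of a square through $\rho(p)$.

By Lemma 11 and the position of the squares, at most two forms remain. Two remain only at a vertex of one subdivision, at a crossing of two edges, at a crossing of a horizontal line with a vertical side of a square, or at a corner of a square. In the last case they define the diagonal and one side. In every case the two planes are different, so the forms are independent. □

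### 4.3 Choosing Floors and Ceilings

Relative to the square $S_i$, call the constraints of class 1 *negative* and those of class 2 *positive*, and give $r_j$ the sign $\sigma_{ij}$. Define
$$\mathcal E(\sigma)\triangleq\{\mathsf E\in\mathcal E(P^0)\mid \text{if }g_i\in\mathsf E,\text{ then $\mathsf E$ has elements of both signs relative to }S_i\},$$
and let $K(\sigma)$ be the union of the faces $P^0_{\mathsf E}$ with $\mathsf E\in\mathcal E(\sigma)$.

By (3), every member of $\mathcal E(\sigma)$ has at least four elements, and $\mathcal E(\sigma)$ is closed under taking supersets within $\mathcal E(P^0)$. A point therefore lies in $K(\sigma)$ exactly when its set of tight constraints lies in $\mathcal E(\sigma)$. It follows that $K(\sigma)$ agrees with $\Gamma^0$ outside the open squares. Over the interior of $S_i$ it consists of:

- the floor over each band with $\sigma_{ij}=+$;
- the ceiling over each band with $\sigma_{ij}=-$;
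- the whole fibres over each chord that separates bands of opposite signs.

The fibres over such a chord form a quadrilateral with equality set $\{g_i,a_i,r_j,r_{j+1}\}$, bounded by the floor and the ceiling.

**Proposition 13.** *$K(\sigma)$ is a 2-sphere. Its graph $G(\sigma)$ is planar and 3-connected, has $\mathcal O((m+n)^2)$ vertices, and can be computed in polynomial time.*

*Proof.* By the description above, $K(\sigma)$ is obtained by slitting $\mathbb S$ along disjoint chords and filling each slit with a disc. It is a polytopal complex homeomorphic to the 2-sphere, so its graph is planar and 3-connected.

Each vertex lies over a vertex of the overlay of the four subdivisions and the squares, with at most two in any fibre. This gives the count. Finally, the faces of $P^0$ can be listed in polynomial time because its dimension is fixed. □

**Proposition 14.** *For every constraint $t$ of $P^0$, the arcs of $K(\sigma)$ that drop $t$ form exactly one wall.*

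*Proof.* Let $Z=K(\sigma)\cap\{s_t=0\}$. Let $\Delta$ be the cell of $t$, with $\Delta=S_i$ for $t=g_i$. Both $Z$ and its complement in $K(\sigma)$ are non-empty, so by Lemma 6 it remains to show that they are connected. Note that $\Delta$ and $\mathbb S\setminus\Delta$ are path-connected.

If $t$ is some $g_i$, or has class 0 or 3, then $Z=K(\sigma)\cap\rho^{-1}(\Delta)$. The map $\rho:K(\sigma)\to\mathbb S$ is a closed surjection with connected fibres, so preimages of connected sets are connected.

Now let $t$ have class 1; class 2 is symmetric. Each set $\Delta\cap S_i$ is empty or is a closed half of $S_i$ bounded by a diagonal. Consider a point $p\in K(\sigma)$ over the interior of $S_i$, and the horizontal chord through $\rho(p)$.

- If $p\in Z$, move along the floor to the end of the chord that lies in $\Delta$.
- If $p\notin Z$ lies on the floor, move along the floor, away from $\Delta$, to an end outside $\Delta$.
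- Otherwise, move to the ceiling and then along it to an end outside $\Delta$.

These paths stay in $K(\sigma)$. The first stays in $Z$ and the other two avoid it.

It thus suffices to show that $\Delta$ and $\mathbb S\setminus\Delta$ remain connected when the open squares are removed. A path in either set can be diverted along the boundary of each square, because the squares are disjoint and both $\partial S_i\cap\Delta$ and $\partial S_i\setminus\Delta$ are connected or empty. □

## 5 From a Matrix to a Shadow

We now resolve all $nm$ degenerate faces of $P^0$ by changing only $2n+m$ rows of $D$.

**Proposition 15.** *Suppose that the matrix*
$$M_{ij}=\alpha_i+\beta_i\mu_j+\nu_j\tag{4}$$
*has sign pattern $\sigma$. Obtain $P^\epsilon$ from $P^0$ by setting*
$$D_{r_j}=(1+\epsilon^2\nu_j,\ 1,\ 1+\epsilon\mu_j),\qquad D_{g_i}=-(1+\epsilon\beta_i-\epsilon^2\alpha_i,\ 1,\ 0),\qquad D_{a_i}=(\epsilon\beta_i,\ 0,\ -1).$$
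*For all small $\epsilon>0$, the polytope $P^\epsilon$ is a generic lift with $\mathcal E(P^\epsilon)=\mathcal E(\sigma)$, so its shadow has graph $G(\sigma)$. A single $\epsilon$ serves for any bounded set of parameters $(\alpha,\beta,\mu,\nu)$ with sign pattern $\sigma$, and the shadow then depends continuously on them.*

*Proof.* The linear form $\omega_i$ with coefficients $(1,\ -1-\epsilon\beta_i+\epsilon^2\alpha_i,\ \epsilon\beta_i)$ satisfies
$$\omega_i(D_{g_i})=\omega_i(D_{a_i})=0,\qquad \omega_i(D_{r_j})=\epsilon^2M_{ij}.\tag{5}$$
Its value is $-1$ on rows of class 1 and $1+\mathcal O(\epsilon)$ on rows of class 2. Its signs are therefore those assigned relative to $S_i$.

By Lemma 3, we must decide for which $\mathsf E\in\mathcal E(P^0)$ the perturbed rows contain the origin in their convex hull. If $\mathsf E$ meets all four classes, then it contains a positive circuit at $\epsilon=0$, which persists. Such a set also belongs to $\mathcal E(\sigma)$.

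Otherwise $\mathsf E$ contains some $g_i$, and $P^0_{\mathsf E}$ lies over $S_i$. Thus $\mathsf E$ consists of $g_i$, $a_i$ and signed constraints, including some $r_j$. There are two cases.

- If all the signs agree, then applying $\omega_i$ shows that a non-negative dependence can involve only $D_{g_i}$ and $D_{a_i}$. These are independent, so the origin is not in the convex hull.
- If some $t\in\mathsf E$ has sign opposite to that of $r_j$, then the segment from $D_{r_j}$ to $D_t$ meets the plane $\omega_i=0$ at a point $(1,1,1)+\mathcal O(\epsilon)$. This point is a combination of $D_{g_i}$ and $D_{a_i}$ with both coefficients close to $-1$, so the origin is in the convex hull.

Hence $\mathcal E(P^\epsilon)=\mathcal E(\sigma)$, and Lemma 2 applies. All estimates are uniform for bounded parameters. Each vertex of the shadow boundary solves a fixed non-singular subsystem, which gives continuity. □

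## 6 From a Shadow to a Matrix

Let $Q$ be a 3-polytope with graph $G(\sigma)$. A 3-connected planar graph determines its faces, so we identify the faces of $Q$ with those of $K(\sigma)$. The symbols $\mathsf E$ and $\delta$ refer to $K(\sigma)\subset P^0$. Primed symbols refer to an arbitrary generic lift $P'\subset\mathbb R^3\times\mathbb R^k$ of $Q$, when one exists.

### 6.1 Recovering the Equality Sets

**Proposition 16.** *For every generic lift $P'$ there are a map $\varphi$ from the constraints of $P^0$ to those of $P'$ and a set $\mathsf A$ of $k-3$ constraints of $P'$ such that $\delta'=\varphi\circ\delta$ and, for every facet $F$,*
$$\mathsf E'(F)=\mathsf A\cup\varphi(\mathsf E(F)).$$
*The union is disjoint and $\varphi$ is injective on $\mathsf E(F)$. In particular, $k\geq3$.*

*Proof.* By Proposition 14 the arcs with $\delta=t$ form one wall, and by Lemma 6 the map $\delta'$ is constant on it. Call its value $\varphi(t)$. For each vertex, edge or facet $F$, put
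$$\chi(F)\triangleq\mathbf 1_{\mathsf E'(F)}-\sum_{t\in\mathsf E(F)}e_{\varphi(t)}.$$
Applying (2) in both polytopes gives $\chi(F)=\chi(v)$ for every vertex $v$ of $F$. The graph is connected, so $\chi$ is a constant integer vector.

We claim that $\chi\ge0$. Let $F_0$ be the facet of $K(\sigma)$ over the quadrilateral with vertices
$$(0,0),\quad(1/m,1/m),\quad(3,1/m),\quad(3,-3).$$
Its equality set is $\{t_0,t_1,t_2,t_3\}$, with $t_c$ of class $c$. Its sides lie on the lines $\eta=1/m$, $\xi+\eta=0$, $\xi-\eta=0$ and $\xi=3$, which bound the cells of $t_0,\dots,t_3$ respectively throughout the window.

Any two of these lines cross inside the window and away from the squares. At the crossing of lines $c$ and $c'$, the constraints $t_c$ and $t_{c'}$ are dropped by different arcs leaving the same vertex. Hence $\varphi(t_c)\ne\varphi(t_{c'})$.

At an end of side $c$ of $F_0$, the constraint $t_c$ is dropped by an arc that leaves $F_0$. Equation (2) for $P'$ then gives $\varphi(t_c)\in\mathsf E'(F_0)$. Thus $\chi=\chi(F_0)\ge0$.

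For every facet, $\chi+\sum_{t\in\mathsf E(F)}e_{\varphi(t)}$ is a 0/1 vector with $k+1$ ones, and $|\mathsf E(F)|=4$. All the statements follow, with $\chi=\mathbf 1_{\mathsf A}$. □

### 6.2 Recovering the Multipliers

For each facet $F$ fix three of its vertices $p_1,p_2,p_3$, and normalise its inequality by
$$\ell_F(x)=|\det(p_2-p_1,\ p_3-p_1,\ x-p_1)|\qquad(x\in Q).$$
For each constraint $t$ of $P^0$, fix an arc $(v_t,w_t)$ that drops it. A slack of $P'$ evaluated at a vertex of $Q$ means its value at the unique point above that vertex.

Call a pair $(t,F)$ with $t\in\mathsf E(F)$ *exposed* if $t$ is dropped by an arc starting in the facet $F$. By (2), this holds whenever $F$ meets a facet whose equality set omits $t$. Let $N$ be the number of vertices of $G(\sigma)$.

**Lemma 17.** *For each exposed pair $(t,F)$ there is a product $U_{t,F}$ of $\mathcal O(N)$ factors $\ell_H(w)^{\pm1}$, with $H$ a facet and $w\notin H$ a vertex, such that*
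$$U_{t,F}=u'_{\varphi(t)}(F)\,s'_{\varphi(t)}(w_t)$$
*for every generic lift. The choice of factors depends only on $K(\sigma)$, and their exponents sum to one.*

*Proof.* Let $v\in H$ and $\delta(v,w)=t\in\mathsf E(H)$. Then $w\notin H$, and all constraints in $\mathsf E'(H)$ other than $\varphi(t)$ are tight at $w$. Equation (1) reduces to
$$\ell_H(w)=u'_{\varphi(t)}(H)\,s'_{\varphi(t)}(w).\tag{6}$$

Suppose that $(v,w)$ and $(v',w')$ drop $t$ and are parallel on a facet $H_0$. Let $H$ be the other facet containing $vv'$. The set $\mathsf E(H)$ is obtained from $\mathsf E(vv')=\mathsf E(H_0)\cup\{t\}$ by removing one element, and it differs from $\mathsf E(H_0)$. It therefore contains $t$, and (6) gives
$$\frac{s'_{\varphi(t)}(w')}{s'_{\varphi(t)}(w)}=\frac{\ell_H(w')}{\ell_H(w)}.$$

Now take an arc $(v,w)$ that starts in $F$ and drops $t$. By Proposition 14, a chain of $\mathcal O(N)$ parallel arcs joins it to $(v_t,w_t)$. Multiplying $\ell_F(w)$ by the ratios along this chain gives $U_{t,F}$. □

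### 6.3 The Matrix

We define an $n\times m$ matrix $X(Q)$ by $X_{i1}=\pm1$, according to $\sigma_{i1}$, and the following two rules.

If $\sigma_{ij}\ne\sigma_{i,j+1}$, let $F$ be the facet with equality set $\{g_i,a_i,r_j,r_{j+1}\}$, and put
$$\frac{X_{i,j+1}}{X_{ij}}\triangleq-\frac{U_{r_j,F}}{U_{r_{j+1},F}}.\tag{7}$$

If $\sigma_{ij}=\sigma_{i,j+1}$, fix a constraint $t$ whose cell contains half of $S_i$, of class 1 if the common sign is $+$ and of class 2 otherwise. Let $F$ and $H$ be the facets with equality sets $\{g_i,a_i,r_j,t\}$ and $\{g_i,a_i,r_{j+1},t\}$, and put
$$\frac{X_{i,j+1}}{X_{ij}}\triangleq\frac{U_{r_j,F}\,U_{t,H}}{U_{t,F}\,U_{r_{j+1},H}}.\tag{8}$$

All pairs used here are exposed. Each of these facets contains an end of the chord between bands $j$ and $j+1$, where it meets a facet outside the square in each of the two bands. Each facet in (8) also meets the facet on the other side of the diagonal, whose equality set omits $t$.

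**Proposition 18.** *The matrix $X(Q)$ has sign pattern $\sigma$, depends continuously on $Q$ and is invariant under affine transformations. If $Q$ is a generic shadow, for any $k$, then $\operatorname{rank}X(Q)\le3$.*

*Proof.* The products $U_{t,F}$ are positive and continuous, and an affine transformation multiplies them all by the same factor. This proves the first statement.

Let $P'$ be a generic lift. The rows of $D'$ indexed by $\mathsf A$ are independent, since they form a proper part of a positive circuit. The quotient of $\mathbb R^k$ by their span is therefore three-dimensional. Let $\bar D_t$ be the image of $D'_{\varphi(t)}/s'_{\varphi(t)}(w_t)$ in this quotient.

By Lemma 2 and Proposition 16, the four vectors $\bar D_t$, $t\in\mathsf E(F)$, form a positive circuit for every facet $F$. By Lemma 17, its coefficients can be taken to be $U_{t,F}$ at all exposed pairs.

In particular, $\bar D_{g_i}$ and $\bar D_{a_i}$ are independent. Let $\bar\omega_i$ be a non-zero linear form that vanishes on both. Each facet used in (7) or (8) has an equality set $\{g_i,a_i,t,t'\}$, and applying $\bar\omega_i$ to its circuit gives
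$$U_{t,F}\,\bar\omega_i(\bar D_t)+U_{t',F}\,\bar\omega_i(\bar D_{t'})=0.$$
Neither term is zero, because any three vectors of the circuit are independent. The numbers $\bar\omega_i(\bar D_{r_j})$ therefore satisfy the recursions (7) and (8). After rescaling $\bar\omega_i$,
$$X_{ij}=\bar\omega_i(\bar D_{r_j}),\tag{9}$$
so the rank is at most three. □

## 7 Complexity Analysis

We now prove Theorem 9. The shadows constructed in Section 5 have $k=3$, and hence have generic lifts for every $k\ge3$ by Appendix A. Section 6 applies to every $k$. All the cases of the theorem can thus be treated together.

Let $\mathcal M$ be a uniform oriented matroid of rank three on $m$ elements. Reorient it so that $(0,+,\dots,+)$ is a covector; this does not change the realisation space up to homeomorphism. Let the rows of $\sigma$ be the $n=\binom m2+1$ topes whose first entry is $+$, and put $G=G(\sigma)$.

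**Lemma 19.** *There is a continuous map $\Phi:\mathcal S(G)\to\mathcal R(\mathcal M)$. For every compact set $\mathcal C\subseteq\mathcal R(\mathcal M)$, there is a continuous map $\Psi:\mathcal C\to\mathcal S(G)$ such that $\Phi\circ\Psi$ is homotopic to the inclusion.*

*Proof.* For $Q\in\mathcal S(G)$, the row space of $X(Q)$ has dimension at most three, and all $m(m-1)+2$ topes of $\mathcal M$ occur among its sign vectors. An arrangement of $m$ planes through the origin of $\mathbb R^3$ has at most this many regions, with equality only when every three normals are independent. The row space is therefore three-dimensional and has exactly the topes of $\mathcal M$. It is the row space of a unique $\Phi(Q)\in\mathcal R(\mathcal M)$, which depends continuously on $Q$.

Conversely, let $B\in\mathcal C$ have columns $B^1,\dots,B^m$. Each non-zero covector is realised by the sum of those vectors $\pm B^j\times B^l$, $j<l$, that lie in the closure of its cone. This sum depends continuously on $B$. In this way we obtain vectors $\lambda_i$ for the rows of $\sigma$, and a vector $(0,o_2,o_3)$ for $(0,+,\dots,+)$.

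For small $\theta>0$, chosen uniformly on $\mathcal C$, put
$$o=(\theta,o_2,o_3),\qquad p=e_1-\theta e_2/o_2,\qquad p'=e_3/o_3-e_2/o_2.$$
Then $o^TB^j>0$ and $\lambda_i^Tp>0$ for all $i$ and $j$, and $p,p'$ is a basis of $o^\perp$. We may therefore write
$$\frac{B^j}{o^TB^j}=\frac{e_2}{o_2}+\mu_jp'+\nu_jp.$$
It follows that
$$M_{ij}\triangleq\frac{\lambda_i^TB^j}{(\lambda_i^Tp)(o^TB^j)}$$
has sign pattern $\sigma$ and the form (4), with parameters continuous in $B$. Let $\Psi(B)$ be the shadow given by Proposition 15.

For its lift $P^\epsilon$, the map $\varphi$ is the identity and $\mathsf A=\emptyset$. By (5) and (9), the row space of $X(\Psi(B))$ is that of $B\operatorname{diag}(\kappa)$, where
$$\kappa_j=\frac1{(o^TB^j)\,s_{r_j}(w_{r_j})}$$
is positive and continuous in $B$. Moving each $\kappa_j$ linearly to 1, and renormalising the first three columns, gives the homotopy. □

### 7.1 The Decision Problem

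By Lemma 19, $G$ is the graph of a generic shadow if and only if $\mathcal M$ is realisable. By Proposition 13 it can be computed in polynomial time. Theorem 8(1) gives $\exists\mathbb R$-hardness, and Appendix B gives membership. This proves Theorem 9(1).

**Remark 20.** All the spheres $K(\sigma)$ lie in the boundary complex of $P^0$ and carry equality sets satisfying (2), whether or not $\mathcal M$ is realisable. The hardness therefore does not come from finding consistent equality sets. It persists when the graph is supplied together with the equality sets that ESP is to report.

### 7.2 The Space of Shadows

Given $W$, use Theorem 8(2) to choose $\mathcal M$ and a homotopy equivalence $h:W\to\mathcal R(\mathcal M)$ with homotopy inverse $h'$. Apply Lemma 19 to the compact set $h(W)$. The composition of $\Psi h:W\to\mathcal S(G)$ and $h'\Phi:\mathcal S(G)\to W$ is homotopic to $h'h$, and hence to the identity. This proves Theorem 9(2).

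### 7.3 The Size of Coordinates

Let $\mathcal M$ come from Theorem 8(3). Then $G$ has $N=\mathcal O(m^4)$ vertices and is the graph of a generic shadow. By Remark 4 the lift may be taken rational, and after scaling the shadow has integer vertices.

Let $Q$ be any such shadow, with at most $\Lambda$ bits per coordinate. Each $\ell_F(w)$ is an integer with $\mathcal O(\Lambda)$ bits. By Lemma 17, the entries of $X(Q)$ are rationals with $\mathcal O(mN\Lambda)$ bits, and by Cramer's rule so are the entries of $\Phi(Q)$.

Undo the reorientation. The original oriented matroid has an all-positive tope, which is realised by a sum of cross products $\lambda$ as in Lemma 19. Divide each column by its inner product with $\lambda$, and use two of the three coordinates as coordinates on the resulting affine plane. After a reflection if necessary, this gives a configuration with the original order type. Clearing denominators leaves integers with $m^{\mathcal O(1)}\Lambda$ bits.

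Theorem 8(3) now gives $m^{\mathcal O(1)}\Lambda\ge2^{cm}$. Hence $\Lambda\ge2^{c'N^{1/4}}$ for large $m$, which proves Theorem 9(3). □

## 8 Conclusion

Non-degeneracy is a mild condition on the input of a projection algorithm, but a complicated one on its output. Already for projections from $\mathbb R^6$ to $\mathbb R^3$, recognising the possible graphs is as hard as solving systems of polynomial inequalities, and allowing lifts of higher dimension does not make it easier. The reason is that a three-dimensional shadow can determine, along its walls, both the equality sets and the multipliers of the polytope above it.

For $k=0$ the generic shadows are the simple 3-polytopes. The cases $k=1$ and $k=2$ are not settled here: by Proposition 16, the graphs $G(\sigma)$ have no generic lifts of dimension four or five.

## A Simple Lifts and Additional Variables

Let $P$ be a generic lift of $Q$, and let $p$ be an interior point of $P$. The pyramid with base $P\times\{0\}$ and apex $(p,1)$ has projection $Q$ and shadow boundary $\Gamma\times\{0\}$. It is simple along this set, so it is a generic lift with one more eliminated variable.

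To make $P$ simple, first delete redundant constraints; none of them is tight on $\Gamma$. Then truncate, in order of increasing dimension, all non-empty faces of codimension at least two that are disjoint from $\Gamma$. In the polar polytope these are stellar subdivisions, in order of decreasing dimension, of an upward-closed family of faces. This family contains every proper face that is not a simplex, because $P$ is simple along $\Gamma$. The resulting polar is therefore simplicial. Shallow cuts miss $\Gamma$ and so leave $Q$ unchanged.

## B Membership in ∃ℝ

Let $G$ have $e$ edges, and let $P$ be a generic lift of a polytope with graph $G$. The constraints that are tight on all of $\Gamma$ have independent rows in $D$, by Lemma 2. Impose them as equations and use them to eliminate as many $y$-variables. Then delete the constraints that are tight nowhere on $\Gamma$.

Each remaining constraint is dropped by some arc. Hence at most $2e$ constraints remain, and at most $2e$ variables $y$. By Lemma 2, the reduced system admits the following data:

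1. points $x_v\in\mathbb R^3$ and affine functions $\ell_F$, indexed by the vertices and faces of $G$, with $\ell_F(x_v)=0$ for $v\in F$ and $\ell_F(x_v)>0$ otherwise;
2. feasible points $(x_v,y_v)$, at each of which the tight rows are independent;
3. numbers $u_t(F)\ge0$ with $\ell_F=\sum_tu_t(F)s_t$, such that for each $F$ the rows $D_t$ with $u_t(F)>0$ span the $y$-space.

Conversely, suppose that such data exist. Condition 1 is the usual statement that $Q=\operatorname{conv}\{x_v\}$ has graph $G$ and facet inequalities $\ell_F\ge0$. Conditions 2 and 3 show that the system projects onto $Q$.

Over a facet $F$, condition 3 determines $y$ as an affine function of $x$. The preimage of $F$ is therefore the polygon with vertices $(x_v,y_v)$, $v\in F$. Some fibres are single points, so the recession cone is trivial and the solution set is bounded. By condition 2 it is strictly feasible and simple along its shadow boundary. It is thus a generic lift.

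The sizes and supports can be guessed with 0/1 variables, and the rank conditions can be certified by one-sided inverses. This gives an existential sentence of polynomial length. For fixed $k$, we require at most $k$ variables $y$ and apply Appendix A.
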